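# Spontaneous Magnetization and Source Acquisition in Decision-Directed Joint Source–Channel Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a joint source–channel decoder that estimates the unknown source distribution from its own previous output, whether that output was right or wrong. The code is either a random code for the binary symmetric channel (BSC), with more channel words than source words, or an orthogonal signal set for the Gaussian channel, which realizes Derrida's random energy model. The source is memoryless with $K$ letters, and the capacity $R$ per source symbol lies between its entropy and $\ln K$.

For a known channel and a decoding temperature below one, which includes word MAP decoding, the errors alone drive the estimate to the surface where its entropy equals $R$. For a binary source this is a spontaneous magnetization, whose field lies exactly at the Shannon limit. From a uniform initial guess, the decoder finds the source within subexponentially many blocks with limiting probability $1$ if $R$ exceeds one bit, and $1/K$ if $R$ is less than one bit. If it also estimates the channel, the same criterion applies to the best channel it is willing to assume. For a binary source, re-estimating the channel can therefore raise this probability from $1/2$ to $1$.

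When $K\ge3$, $R>\ln(K-1)$, the channel is known and the initial guess is non-uniform, the search takes $O(N)$ blocks of length $N$. It converges to a reversible diffusion that depends on the channel only through $R$. For the BSC, this last result is proved at positive temperatures below one and for almost every crossover probability.

## 1 Introduction

The incorrect messages of a random code behave like the configurations of Derrida's random energy model (REM) [2]. Merhav [1] extended this correspondence to joint source–channel coding, where the bias of the source acts as a magnetic field. He found that, beyond the Shannon limit, the word MAP decoder outputs words that are more strongly magnetized than the source it assumes. The field in [1] is given in advance, and the REM has no spontaneous magnetization.

A receiver that exploits source redundancy [3], [4] often has to learn the field, and the obvious data to learn from are its own decisions. The observation of [1] then creates a feedback loop: each error suggests a stronger field, which biases the next error. We ask where this loop leads, and whether it ever finds the true source.

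Consider word MAP decoding over a known channel whose capacity $R$ per source symbol lies between the source entropy and the logarithm of the alphabet size $K$. For the two code families of Section 2, the answer has three parts.

* **The errors tune the receiver to the Shannon limit.** Until the first correct block, the entropy of the estimate is driven to $R$ (Theorem 1).
* **Success depends on topology.** The estimate then wanders on the set of distributions of entropy $R$. This set is connected if $R>\ln2$ and has $K$ components if $R<\ln2$. From a uniform guess, the source is found in subexponential time with limiting probability $1$ or $1/K$, respectively (Theorem 2).
* **The wandering is a diffusion.** If $R>\ln(K-1)$, $K\ge3$, and the guess is non-uniform, we identify the scaling limit (Theorem 3). For the BSC this part requires a positive temperature below one and excludes a null set of crossover probabilities.

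We also treat other temperatures, and receivers that estimate the channel.

That an unknown source can be transmitted up to the Shannon limit is not at issue, since Csiszár's universal decoder [5] does so in a single block. Our subject is the behavior of the decision-directed receiver. The closest mechanism we know is the natural type selection of Zamir and Rose [6], where a codebook distribution is updated from the type of the selected codeword. Tridenski and Zamir [7] adapted it to channels, using feedback and reliably decoded blocks. Here the code is fixed, there is no feedback link, and the blocks that drive the process are errors. Kawamoto [8] found that the EM algorithm for block models has a data-independent transient that ends at a stability boundary, which is similar in spirit to Theorem 1.

The statics of the REM in a field were treated rigorously in [9], [10]. The connection between repeated re-estimation and the Wright–Fisher model appears in [11], and the idea of projecting along a fast drift to obtain a diffusion on a manifold comes from [12]. We know of no earlier analysis of the present receiver.

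Section 2 describes the models and recalls the phase diagram. Section 3 defines the receiver and shows that it moves to the Shannon limit. Section 4 determines the probability and the time of acquisition.

## 2 Background

### 2.1 Two Channel Models

A memoryless source with distribution $P$ on $K\ge2$ letters emits blocks of length $N$. We write $h$ for entropy in nats, $Q(u)=\prod_iQ(u_i)$ for the probability of a word, and $Q_\lambda$ for the distribution proportional to $Q^\lambda$. The letters $c,C$ denote positive constants, independent of $N$, that may change from line to line.

In each block the receiver has a log-likelihood ratio $X(u)$ for every word $u$.

**Model B.** As in [1], each word is given a codeword $x(u)$ of $n=\theta N$ fair coin tosses. One such code serves all blocks. The channel $W$ is a BSC with crossover probability $0<p<1/2$, and $X(u)=\ln[2^nW(y|x(u))]$. Put
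$$B=\ln\frac{1-p}{p},\qquad R=\theta[\ln2-h(p)],\qquad \kappa(\lambda)=\theta\ln\frac{(2p)^\lambda+(2-2p)^\lambda}{2}.$$

**Model G.** The words are sent as orthogonal signals of equal energy in white Gaussian noise. The $X(u)$ are independent Gaussians of variance $2NR$, with mean $NR$ for the sent word and $-NR$ for the others. The unsent words thus form a Gaussian REM (cf. [13]). Put $\kappa(\lambda)=R(\lambda^2-\lambda)$ and $B=1$.

Within one block of either model, the variables $X(u)$ are independent given the sent word. For unsent words they have a law $\nu_0$ with $\mathbf Ee^{\lambda X}=e^{N\kappa(\lambda)}$. Let $\nu_\lambda$ be $\nu_0$ tilted by $e^{\lambda X}$. The sent word has law $\nu_1$, and $\kappa(0)=\kappa(1)=0$, $\kappa'(1)=R$.

The law $\nu_\lambda$ corresponds to a BSC with crossover probability $p_\lambda=1/(1+e^{\lambda B})$, or to a signal amplitude multiplied by $\lambda$. The capacity of that channel per source symbol is the increasing function
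$$r(\lambda)=\lambda\kappa'(\lambda)-\kappa(\lambda),\qquad r(1)=R.$$
For bounded $\lambda\ge0$, the variable $X-N\kappa'(\lambda)$ is sub-Gaussian under $\nu_\lambda$ with variance proxy $CN$, and
$$\nu_\lambda\{X-N\kappa'(\lambda)\in[x,x+B]\}\ge cN^{-1/2}e^{-Cx^2/N},\qquad |x|\le cN.\tag{1}$$
In Model B this follows from Stirling's formula.

Throughout, we assume that $P$ is positive and
$$h(P)<R<\ln K<r(\infty).\tag{2}$$
Thus reliable communication is possible, but only by using the source redundancy. The last inequality always holds in Model G, and means $2^n>K^N$ in Model B.

### 2.2 The Phase Diagram for an Assumed Source

A decoder in *state* $z=(Q,b)$ assumes the source $Q$ and the channel with parameter $b$. It computes the scores
$$S(u)=\ln Q(u)+bX(u)$$
and draws $\hat u$ with probability proportional to $e^{\beta S(u)}$. This is the Gibbs distribution of [1], from which we sample a whole word, as in [14]. The case $\beta=\infty$ is word MAP decoding with uniform tie breaking.

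Let $\Phi(\lambda)=\ln\sum_aQ(a)^\lambda+\kappa(\lambda b)$. The function
$$\Phi(\lambda)-\lambda\Phi'(\lambda)=h(Q_\lambda)-r(\lambda b)$$
is strictly decreasing. Its root $\beta_{pg}(z)$ is the paramagnetic–glassy boundary. Define
$$\gamma=\min\{\beta,\beta_{pg}(z)\},\qquad s=\frac{\Phi(\gamma)}{\gamma}=\min_{0<\lambda\le\beta}\frac{\Phi(\lambda)}{\lambda}.$$
According to [1], the incorrect words have free energy density $-s$ and typical composition $Q_\gamma$. The quantitative form that we need is proved in Lemma 1.

The quantity
$$\Delta(z)=h(Q)-r(b)$$
has the sign of $\beta_{pg}-1$. We call $\Sigma=\{\Delta=0\}$ the *Shannon surface*. For $K=2$ and $b=1$, it consists of the two critical fields $H=\pm H_{fg}$ of [1], where $H=\frac12\ln[Q(+1)/Q(-1)]$.

## 3 Spontaneous Magnetization of the Receiver

### 3.1 The Decision-Directed Receiver

Fix $\alpha>0$ and an interval $I=[b_1,b_2]\subset(0,\infty)$ containing $1$. Write $r_i=r(b_i)$. After decoding a block to a word $\hat u$ of type $T$, the receiver moves to the state
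$$Q'(a)=\frac{NT(a)+\alpha}{N+K\alpha},\qquad b'=\arg\max_{b\in I}\,[bX(\hat u)-N\kappa(b)].$$
In Model B, $b'$ corresponds to the observed fraction of channel errors, clipped to an interval. The choice $I=\{1\}$ is the case of a *known channel*.

The initial state is $z_0=(Q^{(0)},1)$, with $Q^{(0)}$ positive and independent of $N$. The state after $t$ blocks is $z_t=(Q^{(t)},b^{(t)})$, and $\tau$ is the index of the first correctly decoded block.

The *idle chain* is the same receiver, fed in every block with fresh i.i.d. variables $X(u)\sim\nu_0$. It describes the true receiver before time $\tau$ (Lemmas 2 and 3). Its large-$N$ limit is the map
$$\psi(Q,b)=(Q_\gamma,\ \text{the point of } I \text{ nearest to } \gamma b).$$

Choose $h_0>0$ smaller than $r_1$, $\ln2$, $h(P)$ and $h(Q^{(0)})$, and let $\mathcal K=\{(Q,b):h(Q)\ge h_0,\ b\in I\}$. By (2), $\gamma$ is continuous on this compact set and bounded away from $0$ and $\infty$.

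The map $\psi$ sends $\mathcal K$ into $\{h>h_0\}$. Indeed, if $\gamma\ge1$, then $h(Q_\gamma)\ge r(\gamma b)\ge r_1$. If $\gamma<1$, then $h(Q_\gamma)\ge h(Q)$, with strict inequality when $h(Q)=h_0$.

All estimates below are uniform over states in $\mathcal K$ with $\min_aQ(a)\ge c/N$, a bound that the update rule guarantees. Since $\ln\sum_aQ(a)^\gamma\ge\gamma\max_a\ln Q(a)$ and $\kappa$ is strictly convex, there is $c>0$ such that
$$X(u)\le N(\kappa'(0)+c)\quad\Longrightarrow\quad S(u)\le N(s-c).\tag{3}$$

### 3.2 A Single Block

Let $M=\beta^{-1}\ln\sum_ue^{\beta S(u)}$, read as a maximum if $\beta=\infty$. Let $M_u$ be the same quantity with $u$ omitted. Put $\eta=N^{-1/2}\ln N$, and call a quantity *negligible* if it decays faster than every power of $N$.

**Lemma 1.** *Consider one step $z\to z'$ of the idle chain.*

*(a) $\Pr\{M_u<Ns-C\ln N\}\le e^{-N^2}$, and $\Pr\{M\ge Ns+x\}\le e^{-\gamma x}$.*

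*(b) For each $\delta>0$, $\Pr\{|z'-\psi(z)|>\delta\}\le e^{-cN}$. The probability that the type of $\hat u$ differs from $Q_\gamma$ by more than $\eta$ is negligible.*

*(c) Let $T$ be a type for which $\ell=\sum_a(T(a)-Q_\gamma(a))\ln Q(a)$ satisfies $|\ell|\le c$. With probability at least*
$$N^{-C}\exp\{-N[D(T\|Q_\gamma)+C\ell^2]\},$$
*the output has type $T$ and $X(\hat u)=N[\kappa'(\gamma b)-\ell/b]+O(1)$.*

*Proof.* Put $\bar s=\Phi'(\gamma)$ and $\sigma=h(Q_\gamma)-r(\gamma b)=\gamma(s-\bar s)\ge0$. Either $\sigma=0$ or $\gamma=\beta$, so $\sigma/\beta=s-\bar s$.

(a) Take a type within $O(1/N)$ of $Q_\gamma$. Count the words of this type, other than $u$, for which $X-N\kappa'(\gamma b)$ lies in $[-A\ln N,\,-A\ln N+B]$. By (1) and a change of measure, this binomial count has mean at least $N^3e^{N\sigma}$ if $A$ is large. It exceeds half its mean except with probability $e^{-N^2}$. Each counted word has score at least $N\bar s-C\ln N$, which gives the first bound.

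The second bound is Markov's inequality, since $\gamma\le\beta$ implies $\mathbf Ee^{\gamma M}\le\sum_u\mathbf Ee^{\gamma S(u)}=e^{\gamma Ns}$.

(b) Let $\mu$ be the law of a pair $(U,X)$ in which $U$ is i.i.d. $Q_\gamma$ and $X\sim\nu_{\gamma b}$ is independent of $U$. Then $\mu(u,dx)=e^{\gamma(S-Ns)}\nu_0(dx)$. The law of $(\hat u,X(\hat u))$ is
$$g_u(S)\,\nu_0(dx),\qquad g_u(S)=\mathbf E\varphi(S-M_u),\qquad \varphi(x)=\frac1{1+e^{-\beta x}}.\tag{4}$$
For $\beta=\infty$, $\varphi$ is the unit step, with a value in $[0,1]$ at a tie. Since $\varphi(x)\le e^{\gamma x}$, part (a) shows that any event $E$ has probability at most $N^C\mu(E)+K^Ne^{-N^2}$. Both claims follow from concentration under $\mu$.

(c) Choose $A$ with $e^{-\gamma A}\le1/2$. For words of type $T$, restrict $X$ to the window of length $B$ on which $S-N\bar s\in[A,A+bB]$. By (a), $M_u<Ns+A$ with probability at least $1/2$. On the window, therefore,
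$$g_u(S)\ge\tfrac14e^{-N\sigma}\ge c\,e^{\gamma(S-Ns)}.$$
The required probability is thus at least $c$ times the corresponding $\mu$-probability. Apply (1) and the usual lower bound for the probability of a type class. ∎

The typical advantage of the sent word is
$$\Lambda(z)=\sum_aP(a)\ln Q(a)+bR-s.$$
In the next lemma, Model B is temporarily given a fresh code in each block.

**Lemma 2.** *(a) A step of the receiver can be coupled to a step of the idle chain so that, except with probability $e^{-cN}$, either they agree or the block is decoded correctly.*

*(b) Fix $\delta>0$. Except with probability $e^{-cN}$, the block is decoded correctly if $\Lambda(z)\ge\delta$, and incorrectly if $\Lambda(z)\le-\delta$.*

*(c) If $\beta\ge1$, then with probability tending to one there is no error between block $\tau$ and block $e^{cN}$.*

*Proof.* (a) Realize the decoder as the maximizer of $S(u)+G(u)/\beta$, with i.i.d. Gumbel variables $G(u)$ that serve to break ties when $\beta=\infty$. Obtain the idle input by resampling $X(u_0)$ from $\nu_0$, where $u_0$ is the sent word. The outputs agree unless one of them is $u_0$. The idle output is independent of $u_0$, so it equals $u_0$ with probability at most $(\max_aP(a))^N$.

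(b) Except with exponentially small probability, the type of $u_0$ lies between $(1-\epsilon)P$ and $(1+\epsilon)P$, and $|X(u_0)/N-R|\le\epsilon$. Note that $\ln Q\le0$ and that $s$ is bounded. For small $\epsilon$, the score of $u_0$ is therefore above $N(s+\delta/2)$ in the first case and below $N(s-\delta/2)$ in the second. Apply Lemma 1(a).

(c) Up to time $e^{cN}$, every correct block leaves the state close to $(P,1)$. At that point $s\le\Phi(1)=0$, so $\Lambda\ge R-h(P)>0$. Use (b) and a union bound. ∎

In particular, both chains stay in $\mathcal K$ for $e^{cN}$ blocks with probability tending to one. We now remove the fresh codes. The *record* of a block consists of the type of $\hat u$, the value $X(\hat u)$, and the indicator of correct decoding.

**Lemma 3.** *In Model B, for all but an exponentially small fraction of codes, the records obtained with that one code can be coupled to those obtained with fresh codes so that they agree for $e^{cN}$ blocks with probability tending to one.*

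*Proof.* There are polynomially many states and records. It therefore suffices to show that, for each state in $\mathcal K$, the probability of each record, as a function of the code, has exponentially small variance.

Let $w(u)$ be the probability of outputting $u$, given the code, and let $\rho=\max_aP(a)<1$. In the Gumbel coupling, resampling $x(u)$ changes the record only if $u$ is sent or is one of the two outputs. By the Efron–Stein inequality, the variance is at most
$$C\sum_u\left[P(u)^2+\mathbf Ew(u)^2\right]\le C\left[\rho^N+\mathbf E\max_uw(u)\right].$$

By Lemma 1(a) and a union bound, $M\ge Ns-C\ln N$ for all $2^n$ channel outputs, except on a superexponentially small set of codes. By (3), $w(u)$ is then at most $e^{-cN}$ plus the probability that $y$ is within distance $(\frac12-c)n$ of $x(u)$.

For a fixed binary vector $v$, the probability that $y$ is this close to $v$ equals $\sum_{u_0}P(u_0)\xi_{u_0}$. Here the $\xi_{u_0}\in[0,1]$ are independent functions of the codewords, with means at most $e^{-cN}$. By Hoeffding's inequality, the sum exceeds its mean by $\rho^{N/4}$ with probability at most $\exp(-2\rho^{-N/2})$. A union bound over $v$ completes the proof. ∎

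From now on we may treat the blocks as independent.

### 3.3 Convergence to the Shannon Surface

**Lemma 4.** *Let $\beta>1$.*

*(a) For every small $\delta>0$, $\psi$ maps the band $\mathcal B_\delta=\{|\Delta|\le\delta\}$ into a strictly narrower band.*

*(b) If $Q$ is positive and has a unique most likely letter, then $\psi^t(z)$ converges to a point of $\Sigma$. On compact sets of such states, $\Delta(\psi^t(z))\to0$ uniformly, and the orbits stay in a compact set of positive distributions.*

*Proof.* (a) Write $\psi(z)=(Q_\gamma,b')$. If $\Delta(z)>0$, then $1<\gamma\le\beta_{pg}$ and $b\le b'\le\gamma b$. Hence
$$0\le h(Q_\gamma)-r(\gamma b)\le\Delta(\psi(z))\le\Delta(z).$$
If $\Delta(z)<0$, then $\gamma=\beta_{pg}<1$, and similarly $\Delta(z)\le\Delta(\psi(z))\le0$. Points of $\Sigma$ are fixed.

Off $\Sigma$, the equality $\Delta(\psi(z))=\Delta(z)$ requires that $Q$ be uniform on its support and that $b$ be an endpoint of $I$. There are finitely many such points, so (a) follows by compactness.

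(b) The orbit has the form $(Q_{\lambda_t},b_t)$ with both parameters monotone. If $\Delta>0$, then $h(Q_{\lambda_t})\ge r_1$, while $h(Q_\lambda)\to0$ as $\lambda\to\infty$. Thus $\lambda_t$ is bounded in all cases, uniformly on compact sets. The orbit therefore converges to a fixed point with a positive distribution.

If this point were off $\Sigma$, its distribution would be uniform. This forces $\lambda_t\to0$, hence $\Delta<0$ and $b=b_1$, contrary to $\ln K>r_1$. Uniform convergence follows from Dini's theorem. ∎

**Theorem 1.** *Assume (2), and let $Q^{(0)}$ be positive with a unique most likely letter. For every $\delta>0$ there are $t_0$ and $c>0$ such that, with probability tending to one, the following holds for all $t_0\le t<\min\{\tau,e^{cN}\}$.*

*(a) If $1<\beta\le\infty$, then $|h(Q^{(t)})-r(b^{(t)})|\le\delta$.*

*(b) If $\beta<1$, then $Q^{(t)}$ is within $\delta$ of the uniform distribution.*

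*The same holds for the idle chain, for all $t_0\le t<e^{cN}$.*

*Proof.* By Lemma 1(b) and uniform continuity, the idle chain follows $\psi$ for any fixed number of steps, except with exponentially small probability. It also remains for $e^{cN}$ steps in any compact set that $\psi$ maps into its relative interior. For (a), use Lemma 4. For (b), note that $\psi$ multiplies $\max_a\ln Q(a)-\min_a\ln Q(a)$ by $\gamma\le\beta<1$. Lemma 2(a) transfers the conclusions to the receiver. ∎

**Discussion.** Take $K=2$ and a known channel. At temperatures above one, an initial field decays to zero. At temperatures below one, an arbitrarily weak initial field grows to $\pm H_{fg}$ and keeps its sign. Feedback thus gives the REM a spontaneous magnetization. Its Curie temperature is one, and its size, $\tanh H_{fg}$, is the same at every lower temperature. The receiver locates the Shannon limit without having decoded anything correctly.

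## 4 Acquisition of the Source

### 4.1 The Acquisition Probability

**Theorem 2.** *Assume (2), and let $Q^{(0)}$ be uniform. In each of the following cases there is $c>0$ such that, for every $0<\epsilon\le c$,*
$$\lim_{N\to\infty}\Pr\{\tau\le e^{\epsilon N}\}=\begin{cases}0,&\beta<1,\\ 1,&\beta=1\text{ and the channel is known},\\ 1/K,&1<\beta\le\infty\text{ and }r_2<\ln2,\\ 1,&1<\beta\le\infty\text{ and }r_2>\ln2.\end{cases}$$
*For a known channel, $r_2=R$. If $\beta\ge1$, then with probability tending to one no error occurs between block $\tau$ and block $e^{cN}$.*

We first describe the geometry. Let
$$\mathcal S=\{Q>0:\ r_1\le h(Q)\le r_2\}$$
be the set of positive distributions that occur on $\Sigma$. Every point of $\mathcal S$ is joined within $\mathcal S$, along its curve $\lambda\mapsto Q_\lambda$, to the level set $h=\min\{r_2,\ln K\}$. If $r_2\ge\ln K$, this level set is a single point.

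Otherwise, view the curves $\lambda\mapsto Q_\lambda$ as rays from the origin in the space of vectors $\ln Q$ modulo constants. Along a ray, the entropy decreases from $\ln K$ to $\ln j$, where $j$ is the number of most likely letters. The level set is therefore homeomorphic to the open set of rays with $\ln j<r_2$.

If $r_2<\ln2$, these rays form $K$ disjoint convex cones, one for each most likely letter. If $r_2>\ln2$, the walls with $j=2$ are included and join the cones. Hence $\mathcal S$ has $K$ components in the first case and is connected in the second.

When $r_2<\ln2$, fix $\delta$ so small that Lemma 4(a) applies and $r_2+\delta<\ln2$. Since $\max_aQ(a)\ge e^{-h(Q)}$, every state in $\mathcal B_\delta$ has a letter of probability greater than $1/2$. So $\mathcal B_\delta$ splits into $K$ disjoint compact *wells* $\mathcal W_a$, each mapped by $\psi$ into its own interior. In this case $P$ too has such a letter, which we call $a^*$.

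Finally, by (2) there is $\lambda\in(0,1)$ for which $Q^*=P_\lambda$ has entropy $R$. For $\beta\ge1$ we have $s=0$ at $(Q^*,1)$. Therefore
$$\Lambda(Q^*,1)=\lambda\sum_a(P(a)-P_\lambda(a))\ln P(a)=:2\Lambda_0>0.\tag{5}$$

**Lemma 5.** *For every $\epsilon>0$ and all large $N$, the idle chain reaches each of the following targets within $O(\ln N)$ steps with probability at least $e^{-\epsilon N}$:*

*(a) any fixed band $\mathcal B_\delta$, from any state in $\mathcal K$, if $\beta>1$;*

*(b) the set $\{\Lambda\ge\Lambda_0\}$, from any state in $\mathcal K$, in the second and fourth cases of Theorem 2;*

*(c) the same set, from any state in $\mathcal W_{a^*}$, in the third case.*

*Proof.* We steer the chain using Lemma 1(c). There will be $O(\ln N)$ steps, so the polynomial factors contribute only $e^{-O(\ln^2N)}$.

*Step 1: leaving the faces of the simplex.* Fix a small $x>0$. Let $x_j=4(K+1)2^j/N$, for $j=0,1,\dots$ as long as $x_j\le x$. Let $V$ give mass $2/(K+1)$ to a most likely letter of the starting state, and $1/(K+1)$ to each other letter. In step $j$, require a type $T$ that is within $1/N$, coordinatewise, of $(1-x_j)Q_\gamma+x_jV$.

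By induction, all entries of the current $Q$ and of $T$ are at least $cx_j$. Since $\gamma$ is bounded, the logarithms of the entries of $Q$, $Q_\gamma$ and $T$ are $O(\ln(1/x_j))$. Also $|T-Q_\gamma|=O(x_j)$. Hence both $|\ell|$ and $D(T\|Q_\gamma)$ are $O(x_j\ln(1/x_j))$.

Each step lands close to $\psi(z)$, and so stays in $\mathcal K$. The exponents sum to $O(Nx\ln(1/x))$, which is below $\epsilon N/3$ for small $x$. The final distribution has all entries at least $cx$, and its most likely letter leads by at least $cx$.

*Step 2: reaching the surface.* By Lemmas 1(b) and 4(b), a bounded number of further steps makes $|\Delta|$ as small as we wish, with probability tending to one. The distribution ends in a compact set of positive distributions that does not depend on this accuracy. This proves (a).

*Step 3: moving along the surface.* Let $\beta>1$, and let $m$ be a large constant. After Step 2 we may assume that $|\Delta|\le1/m$, and that $Q$ is within $1/m$ of a point in the same component of $\mathcal S$ as $Q^*$.

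Since $\mathcal S$ is a smooth manifold, possibly with boundary, these points can be joined to $Q^*$ by paths of uniformly bounded length in a fixed compact subset of $\mathcal S$. Mark points $Q^0,\dots,Q^m=Q^*$ on the path, spaced $O(1/m)$ apart.

Suppose that the current state satisfies $|Q-Q^j|\le1/m$ and $|\Delta|\le1/m$. Then $\gamma=\beta_{pg}=1+O(1/m)$. Require the type $T$ nearest to $Q^{j+1}$. The exponent in Lemma 1(c) is $O(N/m^2)$.

Let $b''$ be the new channel estimate before clipping, so that $\kappa'(b'')=\kappa'(\gamma b)-\ell/b+O(1/N)$. Since $r'(\lambda)=\lambda\kappa''(\lambda)$,
$$r(b'')=r(\gamma b)-\gamma\ell+O(m^{-2}),\qquad h(T)=h(Q_\gamma)-\gamma\ell-D(T\|Q_\gamma).$$
As $h(Q_\gamma)=r(\gamma b)$, we get $h(T)-r(b'')=O(m^{-2})$. Clipping preserves this estimate, because $h(T)$ is within $o(1)$ of $[r_1,r_2]$. So the new state again satisfies $|\Delta|\le1/m$, and the induction continues.

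The total exponent is $O(N/m)$, and the last state is within $O(1/m)$ of $(Q^*,1)$. For large $m$, (5) gives the claim.

If $\beta=1$ and the channel is known, $\psi$ fixes every $Q$ with $h(Q)\ge R$, and acts on the others as in Lemma 4. Step 2 then brings the chain close to the convex set $\{h\ge R\}$. In Step 3 use the straight segment to $Q^*$, near which again $\gamma=1+O(1/m)$. ∎

*Proof of Theorem 2.* Apply Lemma 5 with $\epsilon/2$ in consecutive time intervals. This shows that each target is reached by time $e^{\epsilon N}/3$ with probability tending to one. With Lemma 2, this proves the second and fourth cases and the last assertion.

For the other cases we need an upper bound on $\Lambda$. For any distribution $P'$,
$$\ln\sum_aQ(a)^\gamma\ge h(P')+\gamma\sum_aP'(a)\ln Q(a),$$
and convexity gives $\kappa(\gamma b)\ge R(\gamma b-1)$. Hence
$$\sum_aP'(a)\ln Q(a)\ge\sum_aP(a)\ln Q(a)\quad\Longrightarrow\quad\gamma\Lambda(z)\le R-h(P').\tag{6}$$

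If $Q$ is uniform, take $P'$ uniform to get $\Lambda<0$. For $\beta<1$, the proof of Theorem 1(b) shows that the idle chain stays near the uniform distribution for $e^{cN}$ steps. Lemma 2(b) now gives the first case.

In the third case, the idle chain enters a well by time $e^{\epsilon N}/3$ and stays in it up to time $2e^{cN}$. Its law is invariant under permutations of the letters, so each well has probability $1/K+o(1)$. If the well is $\mathcal W_{a^*}$, Lemmas 5(c) and 2 give $\tau\le e^{\epsilon N}$.

It remains to exclude a correct block, before or after entry, when the well is a different one. Suppose that $Q(a)\ge Q(a^*)$ for some $a\ne a^*$. Let $P'$ be obtained from $P$ by averaging the masses of $a$ and $a^*$. The premise of (6) holds, and all entries of $P'$ are at most $1/2$. So $\gamma\Lambda\le R-\ln2<0$.

For small $\Lambda_1>0$, the compact set $\mathcal D=\{z\in\mathcal K:\Lambda(z)\ge-\Lambda_1\}$ therefore contains only positive distributions whose unique most likely letter is $a^*$. By Lemmas 4(b) and 1(b), a visit to $\mathcal D$ is followed after a bounded number of steps by a visit to $\mathcal W_{a^*}$, except with exponentially small probability. Thus, up to an event of vanishing probability, a chain that enters another well does not visit $\mathcal D$ before time $e^{cN}$. By Lemma 2(b), it decodes no block correctly in that time. ∎

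**Discussion.** For the binary source of [1], (2) forces $R<\ln2$. A MAP receiver that knows the channel therefore fails half the time, by magnetizing in the wrong direction. Now let it re-estimate the crossover probability in a range that includes some $p'$ with $\theta[\ln2-h(p')]>\ln2$. It then succeeds with probability tending to one. By overrating the channel, it can pass through zero field without leaving the Shannon surface.

### 4.2 The Acquisition Time

Let the channel be known, $K\ge3$ and $R>\ln(K-1)$. Then $\Sigma=\{Q:h(Q)=R\}$ is a compact connected hypersurface inside the open simplex. For every positive non-uniform $Q$, the curve $\lambda\mapsto Q_\lambda$ crosses it once, at a point $\pi(Q)$ that depends smoothly on $Q$.

Give $\Sigma$ the Fisher metric $\sum_a dQ(a)^2/Q(a)$. Let $m_\Sigma$ be the Dirichlet$(2\alpha,\dots,2\alpha)$ distribution conditioned on $h(Q)=R$. Let $Z$ be the reversible diffusion on $\Sigma$ with Dirichlet form
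$$\frac12\int_\Sigma|\nabla f|^2\,dm_\Sigma.\tag{7}$$

**Theorem 3.** *Assume (2), a known channel, $K\ge3$, $R>\ln(K-1)$, and a positive non-uniform $Q^{(0)}$. In Model G let $1<\beta\le\infty$. In Model B let $1<\beta<\infty$, and let $p$ lie outside a Lebesgue-null set determined by $\theta$ and $K$.*

*(a) For the idle chain, the process $\pi(Q^{(\lfloor Nt\rfloor)})$, $t\ge0$, converges in law to $Z$ started at $\pi(Q^{(0)})$. Moreover, $Q^{(t)}-\pi(Q^{(t)})\to0$ in probability, uniformly for $\ln^2N\le t\le CN$.*

*(b) The variables $\tau/N$ are tight. If $Q^{(0)}\in\Sigma$, they converge in law to the time at which $Z$ first enters*
$$\Big\{Q\in\Sigma:\ -\sum_aP(a)\ln Q(a)<R\Big\}.$$

*Proof.*

*Step 1: confinement.* The proof of Lemma 4(b) applies to $Q^{(0)}$, since $\lim_{\lambda\to\infty}h(Q^{(0)}_\lambda)\le\ln(K-1)<R$. So the chain is near $\Sigma$ after a bounded number of steps. There $\gamma=\beta_{pg}$, and
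$$\Delta(z)=[h(Q)-h(Q_\gamma)]+[r(\gamma)-R].$$
The two brackets have the same sign and are both of exact order $|\gamma-1|$. The second equals $\Delta(\psi(z))$. Thus $\psi$ contracts $|\Delta|$ by a factor $1-c$.

By Lemma 1(b), each of the first $CN$ steps deviates from $\psi$ by $O(\eta)$, except with negligible probability. After $O(\ln N)$ steps we therefore have $\Delta=O(\eta)$, and this persists. Since $\pi\circ\psi=\pi$, the projection moves by only $O(\eta\ln N)$ during this initial period.

*Step 2: reduction to a quadratic.* Let $f$ be smooth on $\Sigma$, and let $F=f\circ\pi$. We claim that, uniformly over states with $\Delta=O(\eta)$,
$$N\,\mathbf E[F(Q')-F(Q)]=\mathcal LF(Q)+o(1),\tag{8}$$
where $\mathcal L$ is the Wright–Fisher operator
$$\mathcal L=\frac12\sum_{a,a'}\Gamma_{aa'}(Q)\,\partial_a\partial_{a'}+\alpha\sum_a(1-KQ(a))\,\partial_a,\qquad \Gamma(Q)=\operatorname{diag}Q-QQ^{\mathsf T}.$$

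Let $T$ be the type of the output and $\xi=T-Q_\gamma$. With derivatives evaluated at $Q_\gamma$, put
$$G=N\,\nabla F\cdot\xi+\frac N2\nabla^2F(\xi,\xi),\qquad G_0=\frac12\operatorname{tr}[\nabla^2F\,\Gamma(Q_\gamma)].$$
We have $F(Q_\gamma)=F(Q)$, and $|\xi|\le\eta$ except with negligible probability. Also $N\eta^3\to0$. By Taylor's formula, (8) reduces to $\mathbf E[G-G_0]=o(1)$.

*Step 3: the law of the output.* In (4), we first replace $g_u$ by $g(S)=\mathbf E\varphi(S-M)$, where $S$ is held fixed. Clearly $g\le g_u$.

By (3), the score of $u$ inside $M$ is at most $N(s-c)$ with probability $1-e^{-cN}$, independently of $M_u$. If also $M_u\ge Ns-C\ln N$, then $M-M_u\le e^{-cN}$, and $M=M_u$ when $\beta=\infty$. For finite $\beta$ we have $\varphi(x-\epsilon)\ge e^{-\beta\epsilon}\varphi(x)$. Hence
$$g\ge(1-e^{-cN})(g_u-e^{-N^2}),$$
and the replacement costs only $e^{-cN}$ in total variation.

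Write $Y=S-Ns$, which has mean zero under $\mu$ because $\gamma=\beta_{pg}$. Let $k(x)=e^{-\gamma x}\varphi(x)\le1$. The resulting measure is the mixture, over the law of $\zeta=M-Ns$, of the measures
$$e^{-\gamma\zeta}k(Y-\zeta)\,d\mu.$$
By Lemma 1(a), the values $|\zeta|>\ln^2N$ contribute negligible mass.

For the other values of $\zeta$, we have $\mathbf E_\mu k(Y-\zeta)\ge cN^{-1/2}$. Indeed, the source part of $Y$ is $O(\sqrt N)$ with probability at least $1/2$, the bound (1) applies to the channel part, and $k\ge c$ on $[1,1+B]$. Since $|G-G_0|=O(N)$, it now suffices to prove
$$\mathbf E_\mu[(G-G_0)k(Y-\zeta)]=o(N^{-1/2})$$
uniformly in $\zeta$. By Fourier inversion, this follows from
$$\int|\hat k(\omega)|\,\big|\mathbf E_\mu[(G-G_0)e^{i\omega Y}]\big|\,d\omega=o(N^{-1/2}).\tag{9}$$
For $\beta=\infty$, $\hat k(\omega)=1/(\gamma+i\omega)$; here we are in Model G, where $Y$ has a smooth density and Parseval's formula applies. For finite $\beta$, $\hat k(\omega)=(\pi/\beta)/\sin[\pi(\gamma+i\omega)/\beta]$, which is bounded and decays exponentially.

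*Step 4: low frequencies.* For $|\omega|\le\eta$, the factor $e^{i\omega Y}$ changes the letter weights from $Q_\gamma$ to $Q_{\gamma+i\omega}$. Thus
$$\mathbf E_\mu[(G-G_0)e^{i\omega Y}]=\mathbf E_\mu[e^{i\omega Y}]\,\big(J(i\omega)-G_0\big),$$
where, with $\delta_w=Q_{\gamma+w}-Q_\gamma$,
$$J(w)=N\Big[\nabla F\cdot\delta_w+\tfrac12\nabla^2F(\delta_w,\delta_w)\Big]+\tfrac12\operatorname{tr}[\nabla^2F\,\Gamma(Q_{\gamma+w})].$$
For real $w$, the first bracket equals $F(Q_{\gamma+w})-F(Q_\gamma)+O(w^3)$. This is $O(w^3)$, because $F$ is constant along the curve.

The bracket is analytic and uniformly bounded on a fixed disc, so it is $O(|w|^3)$ for complex $w$ too. Hence $J(i\omega)-G_0=O(N|\omega|^3+|\omega|)$. These frequencies contribute $O(N\eta^4)=o(N^{-1/2})$ to (9).

*Step 5: high frequencies.* The function $G-G_0$ is a linear combination of terms involving at most two letters of the word, with total coefficient mass $O(N)$. So the expectation in (9) has modulus at most
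$$CN|\chi_1(\omega)|^{N-2}|\chi_2(\omega)|,$$
where $\chi_1$ and $\chi_2$ are the characteristic functions of $\ln Q(U_1)$ and $X$ under $\mu$. In Model G, $|\chi_2|=e^{-NR\omega^2}$, and the range $|\omega|>\eta$ is negligible.

In Model B, the decay of $\hat k$ disposes of $|\omega|>\ln^2N$. Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. Then
$$|\chi_1|^{N-2}|\chi_2|\le\exp\Big\{-cN\Big(\|\omega B\|^2+\max_a\Big\|\omega\ln\frac{Q(a)}{Q(1)}\Big\|^2\Big)\Big\}.$$
For $\eta<|\omega|\le\ln^2N$, this is negligible unless all these distances are below $B\eta$. In that event there are integers $j\ge1$ and $v_a$, all of size $O(\ln^2N)$, with $v_1=0$ and
$$\ln[Q(a)/Q(1)]=Bv_a/j+O(\eta).$$
The distribution $Q^{j,v}(a)\propto e^{Bv_a/j}$ then satisfies $|R-h(Q^{j,v})|=O(\eta)$.

For almost every $p$ this is impossible once $N$ is large. As a function of $B$, the entropy $h(Q^{j,v})$ is non-increasing, while $R$ has a positive derivative. On a compact interval of values of $B$, the set where
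$$|R-h(Q^{j,v})|<\epsilon(j+|v|)^{-K-1}\quad\text{for some }(j,v)$$
therefore has measure at most $C\epsilon\sum_{j,v}(j+|v|)^{-K-1}=O(\epsilon)$. So for almost every $B$ the reverse inequality holds for some $\epsilon>0$ and all $(j,v)$. Since $\eta$ is smaller than any power of $1/\ln N$, this proves (9), and hence (8).

*Step 6: the limit.* The operator $\mathcal L$ is symmetric with respect to the density $\varrho(Q)\propto\prod_aQ(a)^{2\alpha-1}$. For $F=f\circ\pi$,
$$\nabla h^{\mathsf T}\,\Gamma\,\nabla F=-\frac{d}{d\lambda}F(Q_\lambda)\Big|_{\lambda=1}=0.$$
Let $F_1,F_2$ be two such functions, and let $\chi$ be a smooth bump supported near $R$. Integration by parts gives
$$\int\chi(h)F_1\,\mathcal LF_2\,\varrho=-\frac12\int\chi(h)\,\nabla F_1^{\mathsf T}\,\Gamma\,\nabla F_2\,\varrho.$$
Here $\Gamma$ is the inverse Fisher metric, and the Fisher gradients of the $F_i$ are tangent to $\Sigma$. Letting $\chi$ concentrate at $R$ shows that $f\mapsto\mathcal L(f\circ\pi)|_\Sigma$ is the generator of (7).

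By (8), applied to $f$ and $f^2$, the increments of $f(\pi(Q^{(t)}))$ have conditional mean and variance $O(1/N)$. Their size is $O(\eta)$. The rescaled processes are therefore tight, and every limit solves the martingale problem for this generator. The generator is smooth and elliptic on a compact manifold, so the solution is unique (see [15] for this standard argument). This proves (a).

*Step 7: the first correct block.* On $\Sigma$ we have $\Lambda=R+\sum_aP(a)\ln Q(a)$. By (5), the open set $\{\Lambda>\Lambda_0\}$ is non-empty, and $Z$ enters it in finite time. Lemma 2 now gives the tightness of $\tau/N$.

If $Q^{(0)}\in\Sigma$, the chain is close to $\Sigma$ from the start. By Lemma 2, for each $\delta>0$, $\tau$ lies between the entrance times of $\{\Lambda\ge-\delta\}$ and $\{\Lambda>\delta\}$, up to one block and with probability tending to one. It remains to see that $Z$ enters $\{\Lambda>0\}$ as soon as it reaches $\{\Lambda\ge0\}$. By ellipticity, this holds if $0$ is a regular value of $\Lambda$ on $\Sigma$.

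At a critical point, $P(a)/Q(a)=A+A'\ln Q(a)$ for some constants $A,A'$. Multiplying by $Q(a)[\ln Q(a)+R]$ and summing gives
$$\Lambda=A'\operatorname{Var}_Q(\ln Q).$$
If $\Lambda=0$, then $A'=0$ and $Q=P$, contrary to $h(P)<R$. ∎

**Discussion.** The limit involves neither the temperature nor any feature of the channel other than its capacity. The reason is in Step 4. The decoder selects words by their score, selection by score moves the type along the curve $Q_\lambda$, and $\pi$ does not see that motion. What remains is the sampling noise of the type. For $\alpha=1/2$, the stationary law is the uniform distribution on the simplex conditioned on having entropy $R$.

For a ternary source and a known channel, Theorem 3 covers all capacities above one bit, subject to its conditions on $\beta$, $p$ and $Q^{(0)}$. In the other successful cases of Theorem 2 we have proved only the subexponential bound on $\tau$. These include $\ln2<R\le\ln(K-1)$, an estimated channel, an exactly uniform guess, and $\beta=\infty$ on the BSC. The boundary case $r_2=\ln2$, and $\beta=1$ with an estimated channel, are not treated.
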